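# A Short Proof of Exponential Convergence for Monotonic Alpha-Divergence Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertholom, Roueff and Douc proved that the monotonic alpha-divergence algorithm over an exponential family, started at random above an explicit level of the objective, converges almost surely and exponentially fast to a local optimum. We give a short, self-contained proof of their theorem. Its main tool is to rescale the natural parameter together with its log-partition value and apply Fatou's lemma. This shows both that the relevant level sets are compact and that every step-size in $(0,1]$ is admissible, so that the algorithm iterates a single smooth map. All the conclusions are retained, and we need neither a topology on the sample space nor continuity of the sufficient statistic.

## 1 INTRODUCTION

**Motivations.** Variational inference replaces an intractable posterior with its best approximation in a parametric family. When the fit is measured by an alpha-divergence, the Monotonic Algorithm (MA) of [Daudel et al., 2023] improves it at every step. For exponential families, [Guilmeau et al., 2025] analyze such updates as Bregman gradient steps, and [Bertholom et al., 2024] obtain an exponential rate under hypotheses on the trajectory. The main result of [Bertholom et al., 2026], their Theorem 1, trades these hypotheses for rules on the initialization and the step-sizes.

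Their proof is the only one we know of. It goes through eleven lemmas, two corollaries and three auxiliary theorems. It also imports four results: the monotonicity of the MA, a local contraction estimate, the description of the mean parameter space, and the center-stable manifold theorem.

**General setting.** Given $\alpha\in(0,1)$, an unnormalized target $p$ and probability densities $(q_\eta)_{\eta\in E}$ with respect to a measure $\nu$, the goal is to maximize

$$\ell_\alpha(\eta)=\int q_\eta^\alpha\,p^{1-\alpha}\,\mathrm d\nu .$$

**Theoretical guarantees.** We prove the theorem from four short lemmas, without importing any of those four results. The tools are basic integration theory, linear algebra and the inverse function theorem. The simplification comes from Lemma 1, which describes any sequence that escapes from $E$, whether towards the boundary or towards infinity. It replaces the two separate analyses of these cases, and it shows that the adaptive step-size rule always returns $1$. The remaining arguments are classical, and we credit them in Section 3.3.

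## 2 FRAMEWORK

### 2.1 General setting

We mostly keep the notation of [Bertholom et al., 2026]. Let $(\mathsf Y,\mathcal Y,\nu)$ be any measure space with $\nu\neq0$. The target $p:\mathsf Y\to\mathbb R_+$ is integrable and $\nu$-a.e. positive, and $\mu$ denotes the finite measure $p\,\mathrm d\nu$. For a probability density $q$ and $Z\in\mathcal Y$, Hölder's inequality gives

$$\int_Z q^\alpha p^{1-\alpha}\,\mathrm d\nu\le\mu(Z)^{1-\alpha}. \tag{1}$$

### 2.2 Exponential families

Let $\mathsf H$ be a Euclidean space of dimension $d\geq1$, and let $S:\mathsf Y\to\mathsf H$ be measurable. Set

$$A(\eta)=\ln\int e^{\langle\eta,S\rangle}\mathrm d\nu,\qquad E=\{A<\infty\},\qquad q_\eta=e^{\langle\eta,S\rangle-A(\eta)}\quad(\eta\in E).$$

The family $\mathcal Q=\{q_\eta:\eta\in E\}$ is always assumed *regular* (the convex set $E$ is nonempty and open) and *minimal* (for $u\ne0$, the function $\langle u,S\rangle$ is not $\nu$-a.e. constant).

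For $s\in\{\alpha,1\}$, let $\mathbf m_s(\eta)$ and $\mathbf v_s(\eta)$ be the mean and covariance of $S$ under the probability density $\pi_{s,\eta}\propto q_\eta^sp^{1-s}$. Define also

$$B(\eta)=\frac1\alpha\ln\int e^{\alpha\langle\eta,S\rangle}p^{1-\alpha}\,\mathrm d\nu=A(\eta)+\frac1\alpha\ln\ell_\alpha(\eta),$$

which is finite on $E$ by (1). A Laplace transform that is finite on an open set can be differentiated there under the integral sign, to any order. Hence the above moments exist, and $A$ and $B$ are smooth (that is, $\mathcal C^\infty$) on $E$, with gradients and Hessians

$$\nabla A=\mathbf m_1,\qquad \mathbf H_A=\mathbf v_1,\qquad \nabla B=\mathbf m_\alpha,\qquad \mathbf H_B=\alpha\mathbf v_\alpha .$$

Since $\pi_{s,\eta}>0$ a.e., minimality makes both Hessians positive definite. In particular, $\nabla A$ is a smooth diffeomorphism from $E$ onto an open set $F$.

### 2.3 Alpha-divergence minimization algorithm

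For $\gamma\in(0,1]$, let $\mathcal D_\gamma$ be the set of $\eta\in E$ such that $\gamma\mathbf m_\alpha(\eta)+(1-\gamma)\mathbf m_1(\eta)\in F$. On this set, define $\mathcal M_\gamma$ by

$$\nabla A(\mathcal M_\gamma(\eta))=\gamma\,\mathbf m_\alpha(\eta)+(1-\gamma)\,\mathbf m_1(\eta).$$

The MA is the recursion $\eta_{k+1}=\mathcal M_{\gamma_k}(\eta_k)$. For a given $\gamma$, we write $G=\gamma B+(1-\gamma)A$. Then $\mathbf H_G\succ0$ and

$$\mathcal M_\gamma=(\nabla A)^{-1}\circ\nabla G,\qquad f:=G-A=\frac\gamma\alpha\ln\ell_\alpha. \tag{2}$$

Thus, whatever $\gamma$ is, the set $\mathrm{Fix}(\mathcal M)$ of fixed points of $\mathcal M_\gamma$ is the set of critical points of $\ell_\alpha$.

## 3 CONVERGENCE GUARANTEES

### 3.1 Assumptions

We use the labels of [Bertholom et al., 2026]. Their assumption (A1), the continuity of $S$, will not be needed.

**(A3)** At every critical point of $\ell_\alpha$, its Hessian is invertible.

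**(D1)** The law $\mathbb P$ of $\eta_0$ is carried by $E$ and gives no mass to any manifold of dimension less than $d$.

**(D2)** Fix $b\in(0,1)$ and let $\beta(\eta)=\max\{b^n:\ n\ge0,\ \eta\in\mathcal D_{b^n}\}$. The step-sizes follow one of two rules:

- (i) $\gamma_k=b$ for all $k\ge0$;
- (ii) $\gamma_0=\beta(\eta_0)$, and $\gamma_k=\gamma_{k-1}\wedge\beta(\eta_k)$ for $k\geq1$.

We apply (D1) only to smooth embedded submanifolds of $\mathsf H$. The law $\mathbb P$ need not have a density.

The initialization threshold involves the asymptotic directions of $E$ and the mass of the hyperplanes normal to them. With the convention $\sup\emptyset=0$, set

$$\mathbb U=\bigcap_{r>0}\mathrm{cl}\Big\{\frac{\eta}{\|\eta\|}:\eta\in E,\ \|\eta\|>r\Big\},\qquad \Pi_{\mathcal Q,p}=\sup_{u\in\mathbb U,\ c\in\mathbb R}\mu(\langle u,S\rangle=c).$$

### 3.2 Main theorem

Let $\rho(\eta)$ be the spectral radius of $\alpha\,\mathbf v_1(\eta)^{-1}\mathbf v_\alpha(\eta)$.

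**Theorem 1.** *Assume* (A3), (D1), (D2) *and*

$$\mathbb P\big(\ell_\alpha>\Pi_{\mathcal Q,p}^{1-\alpha}\big)=1. \tag{3}$$

*Then the MA is well defined. Almost surely, $(\eta_k)$ converges to a strict local maximizer $\eta_\star\in\mathrm{Fix}(\mathcal M)$ of $\ell_\alpha$, and:*

- *(i) $\rho(\eta_\star)<1$;*
- *(ii) there is $\gamma\in(0,1]$ such that $\gamma_k=\gamma$ for all $k\ge0$;*
- *(iii) $\|\eta_k-\eta_\star\|=\mathcal O(\tau^k)$ for every $\tau\in(\gamma\rho(\eta_\star)+1-\gamma,\,1)$;*
- *(iv) under* (D2)-(ii), *$\gamma=1$.*

Two remarks relate this statement to [Bertholom et al., 2026, Theorem 1].

- The original assumes (A1) and topological conditions on $(\mathsf Y,\nu)$, and concludes that the step-sizes are constant from some time $T$ on. Here these assumptions are dropped and $T=0$.
- The original assertion (iv) is printed with the label (D2)-(i). This is a misprint, since that rule gives $\gamma_k=b<1$. Their Appendix D.6 draws the conclusion for (D2)-(ii), as we do.

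### 3.3 Proof outline and key insights

The complete proof is in Appendix A. It answers three questions.

(Q1) Why do the iterates stay in a compact subset of $E$?

(Q2) Which step-sizes are admissible?

(Q3) Why is the limit a local maximizer?

One observation settles the first two. The log-density $\ln q_\eta$ is linear in the pair $(\eta,A(\eta))$, and this pair tends to infinity however $\eta$ escapes from $E$. After rescaling, the log-densities therefore converge along a subsequence to a nonzero affine function $h$ of $S$. Fatou's lemma forces $h\le0$ (Lemma 1).

For (Q1), the densities vanish in the limit outside $\{h=0\}$, so the objective is asymptotically at most $\mu(h=0)^{1-\alpha}$ (Lemma 2). This recovers Theorem 4 of [Bertholom et al., 2026] without their boundary argument or their five-step localization at infinity.

For (Q2), $h$ has a negative mean, so the expected log-likelihood that an update maximizes tends to $-\infty$ along the escaping subsequence. The maximum is therefore attained, even for $\gamma=1$ (Lemma 3). Varying step-sizes then disappear from the rest of the proof.

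For (Q3), all fixed points are hyperbolic and the Jacobian there is diagonalizable. The stable manifold is then obtained by solving a scalar linear recursion and applying the inverse function theorem (Lemma 4). Results that give a Lebesgue-null exceptional set, such as those of [Muşat and Boumal, 2026], would not suffice here, because (D1) allows singular laws.

**Relation to earlier arguments.** The threshold $\Pi_{\mathcal Q,p}$ and the plan of combining compactness with saddle avoidance are due to [Bertholom et al., 2026].

Normalizing an unbounded sequence is the usual recession argument of convex analysis [Rockafellar, 1970]. The closest result to Lemma 1 that we know of is [Csiszár and Matúš, 2005, Theorem 1]. It shows that the weak limit of an escaping sequence, when there is one, is carried by an exposed face of the convex support. Lemma 1 needs no weak limit.

The existence claim in Lemma 3 could also be deduced from classical likelihood theory [Barndorff-Nielsen, 1978]. The monotonicity claim is due to [Daudel et al., 2023]. We prove it by the tangent inequality used for difference-of-convex algorithms [Pham Dinh and Le Thi, 1997], of which (2) is a damped instance (see [Niu, 2026]).

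The proof of Lemma 4 is the sequence-space method of [Irwin, 1970]; see also [Wells, 1976] and [Abbondandolo and Majer, 2006]. Pulling the stable manifold back along the iterations follows [Lee et al., 2016]. The limit-point argument is standard for ascent methods, and the norm used for the rate comes from [Bertholom et al., 2024].

## A PROOFS

### A.1 Escaping sequences and level sets

**Lemma 1.** *Let $(\eta_n)$ be a sequence in $E$ with no limit point in $E$, and let $r_n=\|\eta_n\|+|A(\eta_n)|$. Then $r_n\to\infty$ and, along a subsequence,*

$$(\eta_n,A(\eta_n))/r_n\longrightarrow(u,c)\neq(0,0).$$

*The function $h=\langle u,S\rangle-c$ satisfies $h\le0$ $\nu$-a.e., and $q_{\eta_n}\to0$ pointwise on $\{h<0\}$ along this subsequence.*

*Proof.* If $(\eta_n,A(\eta_n))$ had a limit point $(\eta,a)\in\mathsf H\times\mathbb R$, Fatou's lemma would give $\int e^{\langle\eta,S\rangle-a}\,\mathrm d\nu\le1$. Then $\eta\in E$, which is excluded. Hence $r_n\to\infty$, and compactness of the unit sphere provides the subsequence.

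Along it, $r_n^{-1}\ln q_{\eta_n}\to h$ pointwise. Thus $q_{\eta_n}\to0$ on $\{h<0\}$ and $q_{\eta_n}\to\infty$ on $\{h>0\}$. Since $\int q_{\eta_n}\mathrm d\nu=1$, Fatou's lemma shows that the latter set is $\nu$-null. □

**Lemma 2.** *For $\varkappa>\Pi_{\mathcal Q,p}^{1-\alpha}$, the set $\mathsf K_\varkappa=\{\eta\in E:\ell_\alpha(\eta)\ge\varkappa\}$ is compact.*

*Proof.* As $\ell_\alpha$ is continuous on $E$, it suffices to show that every sequence $(\eta_n)$ in $\mathsf K_\varkappa$ has a limit point in $E$. Suppose that one does not, and pass to the subsequence of Lemma 1.

We first check that $\mu(h=0)\le\Pi_{\mathcal Q,p}$. If $u=0$, then $c\neq0$ and $\{h=0\}$ is empty. Otherwise $\|\eta_n\|\to\infty$ and $\eta_n/\|\eta_n\|\to u/\|u\|$, so $u/\|u\|\in\mathbb U$ and the bound holds by definition.

For $\varepsilon>0$, split the integral defining $\ell_\alpha(\eta_n)$ according to whether $q_{\eta_n}\le\varepsilon p$. By (1),

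$$\varkappa\le\ell_\alpha(\eta_n)\le\varepsilon^\alpha\mu(\mathsf Y)+\mu(q_{\eta_n}>\varepsilon p)^{1-\alpha}.$$

Almost everywhere outside $\{h=0\}$, we have $q_{\eta_n}\to0$ and $p>0$. Dominated convergence therefore gives $\limsup_n\mu(q_{\eta_n}>\varepsilon p)\le\mu(h=0)$. Letting $n\to\infty$ and then $\varepsilon\to0$ yields $\varkappa\le\Pi_{\mathcal Q,p}^{1-\alpha}$, a contradiction. □

### A.2 The iteration map and the step-sizes

**Lemma 3.** *Let $\gamma\in(0,1]$. Then $\mathcal D_\gamma=E$, the map $\mathcal M_\gamma:E\to E$ is a smooth local diffeomorphism, and $\ell_\alpha(\mathcal M_\gamma(\eta))>\ell_\alpha(\eta)$ unless $\mathcal M_\gamma(\eta)=\eta$.*

*Proof.* Fix $\eta\in E$. The vector $\nabla G(\eta)$ is the mean of $S$ under the a.e. positive density $\pi=\gamma\pi_{\alpha,\eta}+(1-\gamma)q_\eta$. Let $(\xi_n)$ be a maximizing sequence for the strictly concave function

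$$g(\xi)=\langle\xi,\nabla G(\eta)\rangle-A(\xi),\qquad\xi\in E.$$

If $(\xi_n)$ has no limit point in $E$, then Lemma 1 gives, along a subsequence,

$$g(\xi_n)/r_n\longrightarrow\langle u,\nabla G(\eta)\rangle-c=\int h\,\pi\,\mathrm d\nu<0.$$

The inequality is strict because $h\le0$ a.e., while minimality and $(u,c)\ne(0,0)$ prevent $h$ from vanishing a.e. Thus $g(\xi_n)\to-\infty$, which is impossible for a maximizing sequence.

So $(\xi_n)$ has a limit point $\eta'\in E$, and $\eta'$ maximizes $g$. As $E$ is open, $\nabla A(\eta')=\nabla G(\eta)$. Hence $\eta\in\mathcal D_\gamma$ and $\eta'=\mathcal M_\gamma(\eta)$.

By (2), $\mathcal M_\gamma$ is a composition of two smooth maps with invertible Jacobians, so it is a local diffeomorphism. Finally, by convexity of $G$,

$$f(\eta')-f(\eta)\ge\langle\eta'-\eta,\nabla G(\eta)\rangle-A(\eta')+A(\eta)=g(\eta')-g(\eta).$$

The right-hand side is positive if $\eta\ne\eta'$, because $\eta'$ is the unique maximizer of $g$. □

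### A.3 Orbits near a hyperbolic fixed point

We use the inverse function theorem in Banach spaces: if the derivative of a smooth map at a point has a bounded inverse, then the map is a smooth diffeomorphism from some open ball around that point onto an open set.

**Lemma 4.** *Let $\phi$ be a smooth map from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^d$, with $\phi(0)=0$ and Jacobian $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ at $0$. Suppose that, for some $s\in\{0,\dots,d\}$, we have $0<\lambda_i<1$ for $i\le s$ and $\lambda_i>1$ for $i>s$. Then there are $\delta>0$ and a smooth embedded $s$-dimensional submanifold $W$ such that every orbit $x_{k+1}=\phi(x_k)$ with $\sup_{k\geq0}\|x_k\|<\delta$ has $x_0\in W$.*

*Proof.* Let $X$ be the Banach space of bounded sequences $x=(x_k)_{k\ge0}$ in $\mathbb R^d$, with the supremum norm. Let $P:\mathbb R^d\to\mathbb R^s$ be the projection on the first $s$ coordinates. For $x$ near $0$, set

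$$\Phi(x)=\Big(Px_0,\ \big(x_{k+1}-\phi(x_k)\big)_{k\ge0}\Big)\in\mathbb R^s\times X.$$

Each derivative of $\phi$ is bounded on a fixed small closed ball, so the remainders in Taylor's formula are uniform in $k$. Hence $\Phi$ is smooth and can be differentiated term by term.

In coordinate $i$, the equation $\mathrm D\Phi(0)z=(a,e)$ reads $z^i_{k+1}-\lambda_iz^i_k=e^i_k$, with the initial condition $z_0^i=a^i$ imposed only if $i\le s$. Its unique bounded solution is

$$z^i_k=\lambda_i^ka^i+\sum_{j<k}\lambda_i^{k-1-j}e^i_j\quad(i\le s),\qquad z^i_k=-\sum_{j\ge k}\lambda_i^{k-1-j}e^i_j\quad(i>s).$$

For $i>s$, uniqueness holds because two solutions differ by a multiple of the unbounded sequence $(\lambda_i^k)$. Each sum is at most $\sup_j|e^i_j|/|1-\lambda_i|$ in absolute value, so $\mathrm D\Phi(0)$ has a bounded inverse.

Therefore $\Phi$ maps some ball $\{\|x\|<\delta\}$ diffeomorphically onto an open set $O$. For $a$ in the open set $\{a:(a,0)\in O\}$, let $w(a)$ be the term of index $0$ of $\Phi^{-1}(a,0)$. The map $w$ is smooth and $Pw(a)=a$, so its image $W$ is a smooth graph over an open subset of $\mathbb R^s$ (a point if $s=0$). An orbit $x$ in the ball satisfies $\Phi(x)=(Px_0,0)$, whence $x_0=w(Px_0)\in W$. □

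### A.4 Convergence results

*Proof of Theorem 1.* Lemma 3 gives $\mathcal D_1=E$, so $\beta\equiv1$. Hence $\gamma_k=\gamma$ for all $k$, with $\gamma=b$ under (D2)-(i) and $\gamma=1$ under (D2)-(ii). This proves (ii) and (iv), and the MA iterates the single map $\mathcal M=\mathcal M_\gamma:E\to E$.

By (A3) and the inverse function theorem applied to $\nabla\ell_\alpha$, the points of $\mathrm{Fix}(\mathcal M)$ are isolated. In particular, there are at most countably many.

**Step 1: the iterates converge.** By (3), we may assume that $\ell_\alpha(\eta_0)>\Pi_{\mathcal Q,p}^{1-\alpha}$. By Lemmas 2 and 3, the sequence $\ell_\alpha(\eta_k)$ is nondecreasing and the iterates stay in the compact set $\mathsf K_{\ell_\alpha(\eta_0)}$. It follows that $\ell_\alpha(\mathcal M(\eta_k))-\ell_\alpha(\eta_k)\to0$. By continuity and Lemma 3, every limit point of $(\eta_k)$ is a fixed point.

Let $\eta_\star$ be a limit point, and let $V\subset E$ be a closed ball around it containing no other fixed point. The iterates lying in $V$ form a subsequence whose only limit point is $\eta_\star$, so they converge to $\eta_\star$. Their successors converge to $\mathcal M(\eta_\star)=\eta_\star$ too. Thus, for large $k$, $\eta_k\in V$ implies $\eta_{k+1}\in V$. The whole sequence is therefore eventually in $V$, and it converges to $\eta_\star$.

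**Step 2: linearization.** Let $\eta_\star$ be any fixed point, and write $\mathbf v=\mathbf v_1(\eta_\star)$. By (2), the Jacobian of $\mathcal M$ at $\eta_\star$ is

$$\mathbf J=\mathbf v^{-1}\mathbf H_G(\eta_\star)=(1-\gamma)\,\mathrm{Id}+\gamma\alpha\,\mathbf v^{-1}\mathbf v_\alpha(\eta_\star)=\mathrm{Id}+\mathbf v^{-1}\mathbf H_f(\eta_\star). \tag{4}$$

The operator $\mathbf v^{-1}\mathbf v_\alpha(\eta_\star)$ is self-adjoint and positive definite for the inner product $\langle x,y\rangle_\star=\langle x,\mathbf vy\rangle$. Hence $\mathbf J$ is diagonalizable with positive eigenvalues. The largest one, which is also the operator norm of $\mathbf J$ for $\|\cdot\|_\star$, is

$$\lambda=1-\gamma+\gamma\rho(\eta_\star).$$

At a critical point, $\mathbf H_f$ is a positive multiple of $\mathbf H_{\ell_\alpha}$. By (A3) and (4), $1$ is not an eigenvalue of $\mathbf J$. In particular, $\rho(\eta_\star)\ne1$.

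**Step 3: fixed points with $\rho(\eta_\star)>1$ are avoided.** At such a point, $\lambda>1$. In affine coordinates centered at $\eta_\star$ that diagonalize $\mathbf J$, Lemma 4 applies to $\mathcal M$ and gives a submanifold $W$ of dimension $s<d$. If $\eta_k\to\eta_\star$, then a tail of the orbit stays as close to $\eta_\star$ as that lemma requires, so

$$\eta_0\in\bigcup_{k\ge0}(\mathcal M^k)^{-1}(W).$$

Since $\mathcal M^k$ is a local diffeomorphism, each set in this union is empty or a smooth embedded submanifold of dimension $s$. It is thus $\mathbb P$-null by (D1). As $\mathrm{Fix}(\mathcal M)$ is countable, the limit found in Step 1 almost surely satisfies $\rho(\eta_\star)<1$. This proves (i).

**Step 4: optimality and rate.** If $\rho(\eta_\star)<1$, then $\lambda<1$. By (4), for $x\neq0$,

$$\langle x,\mathbf H_f(\eta_\star)x\rangle=\langle x,(\mathbf J-\mathrm{Id})x\rangle_\star\le(\lambda-1)\|x\|_\star^2<0.$$

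So $\eta_\star$ is a strict local maximizer of $f$, and hence of $\ell_\alpha$. Finally, let $\tau\in(\lambda,1)$. Since $\mathcal M$ is differentiable at $\eta_\star$ and $\eta_k\to\eta_\star$, for all large $k$ we have

$$\|\eta_{k+1}-\eta_\star\|_\star\le(\lambda+o(1))\,\|\eta_k-\eta_\star\|_\star\le\tau\,\|\eta_k-\eta_\star\|_\star .$$

The norms $\|\cdot\|$ and $\|\cdot\|_\star$ are equivalent, so (iii) follows. □
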